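# Heavy-Tailed Reinforcement Learning: Every Algorithm Has a Hidden Clipping Level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Recent reinforcement learning (RL) algorithms handle unknown heavy-tailed noise by passing rewards through an influence function whose scale is fixed blindly. We ask whether a more sophisticated method could avoid this choice, and show that none can. Every mean estimator is dominated, up to a universal constant in the error, by a combination of clipped means. The domination holds simultaneously at every failure probability up to 1/16 and on every class of distributions that is closed under lightening the tails. This determines the exact price of using the $p$-robust estimator's guarantee with a wrong moment order. In RL, processing each action separately is no longer enough: with $A$ actions, index policies can lose a factor $A^{1-1/p}$ in regret, up to logarithms, whichever estimator they use. We remove this loss with one clipping level shared by all state-action pairs. For any target regret, a suitable setting of the resulting algorithm matches any given learner on all these classes, up to logarithmic factors and the usual cost of learning the transitions.

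**INDEX TERMS** Reinforcement learning, heavy-tailed noise, complete class, regret analysis.

## I. INTRODUCTION

An RL agent must judge actions from noisy rewards. When the noise is heavy-tailed, a few large observations are ambiguous. They may carry a substantial part of the mean, or they may be a rare accident of a lighter distribution. A known bound $\mathbb E|Y|^p\le\nu$ tells the learner where to separate the two cases. This leads to truncation algorithms for bandits [5] and for Markov decision processes (MDPs) [8].

Park and Lee [14] proposed $p$-Heavy-UCRL2 and $p$-Heavy-Q-learning in order to do without such knowledge. Both are built on the $p$-robust estimator of [7],

$$cn^{1/p-1}\sum_{i=1}^n\psi_p\big(Y_i/(cn^{1/p})\big),\tag{1}$$

where $\psi_p$ is an influence function of logarithmic growth. If $\mathbb E|Y|^p\le\nu$, each one-sided error of (1) exceeds $c(a_p\nu/c^p+\log(1/\delta))n^{1/p-1}$ with probability at most $\delta$, where $a_p$ depends only on $p$. Formula (1) contains neither $\nu$ nor $\delta$. However, it commits to the scale $cn^{1/p}$ before seeing any data.

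Is this commitment a weakness of the method, or does every method make it? One might hope to do better by estimating the tail index, aggregating many estimators, or using what one action reveals about the noise of another.

In this paper, we show that every estimator and every learner has, for each target accuracy, a hidden clipping level that limits its performance on all noise classes (Theorem 1). For estimation, plain clipping at these levels performs as well as the original method (Theorem 2). For RL, sharing information between actions gives a polynomial improvement (Theorem 4), and one shared clipping level is enough to match any learner (Theorem 3).

## II. RELATED WORK

Influence functions with exponential deviation bounds go back to Catoni [4]. Devroye et al. [6] proved that no estimator is sub-Gaussian at all confidence levels when the variance is unknown. Dang et al. [12] characterized the optimal error near every integrable law when the confidence level is given. Van Parys and Zwart [16] found the exact optimal error exponent when the moment class is given, and showed that an M-estimator attains it. Ramdas and Martinez-Taboada [18] described a complete class of e-values, again for a given moment class. Our theorem fixes neither the class nor the confidence level. It describes, up to a constant in the error, all combinations of guarantees that one estimator can have.

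In bandits, adaptation to an unknown range or moment has a price [11], [13]. Genalti and Metelli [17] recently determined the resulting frontier for expected regret on moment classes. Heavy-tailed MDPs are studied in [8], [14], [15]. We instead study the probability of missing a regret target, over arbitrary noise classes. The gap between index policies and general learners appears in this criterion.

Several of our tools are borrowed. Intersecting confidence intervals is Lepski's method [1], in the form used in [4], [6]. Accuracy on one class is converted into a lower bound on another in the spirit of Brown and Low [2]. A bonus inversely proportional to the visit count appears in [10], and a doubling rule that raises a skipping threshold appears in [9]. Our treatment of transitions is that of UCRL2 [3].

## III. PROBLEM FORMULATION

Write $[y]_\tau=\max\{-\tau,\min\{y,\tau\}\}$. Throughout, $\delta\in(0,1/16]$ and $L=\log(1/\delta)$. The letter $C$ denotes universal constants. We identify a random variable with its law.

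*Definition 1 (Noise Class):* Write $X\preceq Y$ if $\mathbb E(|X|-\tau)_+\le\mathbb E(|Y|-\tau)_+$ for all $\tau\ge0$. A *noise class* is a set $\mathcal P$ of integrable laws such that $X\preceq Y\in\mathcal P$ implies $X\in\mathcal P$.

Any family of constraints $\mathbb E\phi(|Y|)\le1$, with $\phi$ convex and increasing, defines a noise class. Examples include bounded, sub-Gaussian and sub-exponential classes, and the moment classes
$$\mathcal P_{p,\nu}=\{Y:\mathbb E|Y|^p\le\nu\}.$$
Each single law $Y$ also generates a class $\{X:X\preceq Y\}$.

We consider two problems. In **estimation**, a possibly randomized estimator $\hat\mu$ receives $n$ independent copies of $Y$.

In **RL**, we use the average-reward setting of UCRL2. The MDP has $S$ states, $A\ge4$ actions and finite diameter $D$ [3], with $D=0$ when $S=1$. Put $N=SA$ and let the horizon be $T\ge N$. Each state-action pair $i$ produces independent rewards from a fixed law with mean $\mu_i\in[-1,1]$. If $i_t$ is the pair played at time $t$ and $\rho^*$ is the optimal average reward, the regret is
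$$\mathcal R_T=T\rho^*-\sum_{t=1}^T\mu_{i_t}.$$

Competing learners are tested on only one transition kernel $P^\circ$, which they may know. Its states are $0,\dots,S-1$. Actions 1 and 2 lead from $s$ to $2s$ and $2s+1$ modulo $S$, and all other actions are self-loops. Its diameter is at most $\lceil\log_2S\rceil$.

*Definition 2 (Reliability):* An estimator is *$(\varepsilon,\delta)$-reliable on $\mathcal P$* if $\mathbb P(|\hat\mu-\mathbb EY|>\varepsilon)\le\delta$ for all $Y\in\mathcal P$. A learner is *$(\varepsilon,\delta)$-reliable on $\mathcal P$* if $\mathbb P(\mathcal R_T>\varepsilon T)\le\delta$ in every MDP with kernel $P^\circ$ and reward laws in $\mathcal P$.

To treat both problems together, we set $g=1$ in estimation, and $n=T$, $g=N/4$ in RL. Given $\varepsilon$, we call a class *nontrivial* if it contains the constant $8\varepsilon$. On any other class, all means are below $8\varepsilon$ in absolute value, so every learner has $\mathcal R_T\le16\varepsilon T$.

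## IV. METHOD

We introduce one estimator and one learner. Neither takes a moment order or a moment bound as input.

*Definition 3 (Scheduled Estimator):* Given positive numbers $(B_j)_{j\in\mathbb Z}$, let
$$\hat Y_j=\frac1n\sum_{i=1}^n[Y_i]_{B_j},\qquad I_j=\big[\hat Y_j-900\cdot2^j,\ \hat Y_j+900\cdot2^j\big].$$
Let $J$ be the set of $j$ with $\bigcap_{l\ge j}I_l\ne\emptyset$. The estimator returns the midpoint of $\bigcap_{j\in J}I_j$.

The set $J$ is nonempty because $0\in I_l$ for all large $l$. The last intersection is nonempty by compactness.

---

**Algorithm 1** Pooled-UCRL2

**Input:** horizon $T$, target $\varepsilon$, level $B\in[\varepsilon,24T\varepsilon]$, transition confidence $\delta_0\in(0,1)$.

1. Set $x=192T\varepsilon\log(eT)/N$, $\beta=\varepsilon$ and $E=0$. Set $Z_i=m_i=0$ for all pairs $i$.
2. At the start $t_k$ of episode $k$, set $m_{k,i}=\max\{1,m_i\}$ and $\tilde r_k(i)=[(Z_i+x)/m_{k,i}]_1$.
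3. Allow every transition law within $\ell_1$-distance $\sqrt{14S\log(2At_k/\delta_0)/m_{k,i}}$ of the empirical law of pair $i$. Run extended value iteration [3] with rewards $\tilde r_k$ and accuracy $\varepsilon$ to obtain $\pi_k$.
4. While the pair $i=(s_t,\pi_k(s_t))$ has been played fewer than $m_{k,i}$ times in this episode:
   - Play it, observe $r_t$, and set $z_t=\max\{-\beta,\min\{r_t,B\}\}$.
   - Add $z_t$ to $Z_i$, add 1 to $m_i$, and add $e_t=z_t-[r_t]_B$ to $E$.
   - If $E\ge160T\varepsilon$, set $\beta\leftarrow\min\{2\beta,B\}$ and $E\leftarrow0$.
5. Return to step 2.

---

### A. COMPARISON WITH THE $p$-ROBUST ESTIMATOR [7]

Estimator (1) uses a single scale. The scheduled estimator assigns a scale $B_j$ to each accuracy $2^j$. The constant schedule $B_j=cn^{1/p}$ is the analogue of (1), and $B_j=n2^j/K$ is the analogue of median-of-means with $K$ blocks.

### B. COMPARISON WITH $p$-HEAVY-UCRL2 [14]

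In $p$-Heavy-UCRL2, each pair decides from its own rewards how far to trust a large loss. In Algorithm 1, all pairs share the lower clipping level $\beta$. Discounting a loss cannot harm optimism, so the learner keeps doing so until the total discounted amount reaches the order of its regret target. Thus, a few unlucky rewards at the best pair do not raise the level.

## V. REGRET ANALYSIS

We first state conditions that are necessary for the reliability of any procedure. We then show that they are sufficient for the two procedures above.

*Definition 4 (Tame Class):* Put
$$b=12\varepsilon\max\Big\{1,\frac{2n}{gL}\Big\},\qquad\lambda=\frac{L}{64n\varepsilon},\qquad U(y)=(\min\{|y|,B\}-b)_+.$$
A class is *$(\varepsilon,B,\delta)$-tame* if each of its members satisfies
$$\mathbb E(|Y|-\min\{b,B\})_+\le8\varepsilon,\tag{2}$$
$$\mathbb E\min\{|Y|,b\}^2\le6\varepsilon b,\tag{3}$$
$$\log\mathbb Ee^{\lambda U(Y)}\le32\lambda\varepsilon.\tag{4}$$

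*Theorem 1 (Hidden Clipping Level):* For every estimator and every $\varepsilon>0$, there is $B\in[\varepsilon,24n\varepsilon]$ with the following property. For every $\delta$, each noise class on which the estimator is $(\varepsilon,\delta)$-reliable is $(\varepsilon,B,\delta)$-tame. The same holds for every learner, for $\varepsilon\le1/8$ and nontrivial classes.

The proof is given in Appendix A. The level $B$ depends on neither the class nor $\delta$. By (2), the procedure fails when too much of the mean lies beyond $B$. By (4), it is exposed to the large deviations of observations below $B$.

*Theorem 2 (Complete Class of Estimators):* If a class is $(2^l,B_l,\delta)$-tame for all $l\ge j$, the scheduled estimator is $(1800\cdot2^j,\delta)$-reliable on it.

Consequently, for every estimator $\hat\mu$ there is one scheduled estimator $\hat Y$ such that, for all noise classes $\mathcal P$, all $\varepsilon>0$ and all $\delta$,
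$$\hat\mu\text{ is }(\varepsilon,\delta)\text{-reliable on }\mathcal P\quad\Longrightarrow\quad\hat Y\text{ is }(3600\varepsilon,\delta)\text{-reliable on }\mathcal P.$$

The proof is given in Appendix B, which also treats central moments. There is no restriction on the sample size or on how small $\delta$ is. Designing an estimator for any list of classes and confidence levels therefore reduces to choosing a schedule. We illustrate this with an unknown moment order.

*Corollary 1 (Price of a Wrong Moment Order):* Fix $1<q<p\le2$ and $\gamma>0$, and put $\omega_n=(n^{1/p}\log n)^{1-q}$. There are $c_1,c_2>0$, depending only on $p,q,\gamma$, such that the following hold for all large $n$.

1. If an estimator is $(\gamma Ln^{1/p-1},\delta)$-reliable on $\mathcal P_{p,1}$ for every $\delta$, it is not $(c_1\omega_n,1/16)$-reliable on $\mathcal P_{q,1}$.
2. A scheduled estimator has the first property with $\gamma=3600$ and is $(c_2\omega_n,1/16)$-reliable on $\mathcal P_{q,1}$.

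The proof is given in Appendix C. The hypothesis in part 1 is the guarantee of (1), and $\omega_n$ is polynomially larger than the optimal rate $n^{(1-q)/q}$. Hence no estimator has the guarantee of (1) at two different orders, and the dependence of (1) on $p$ cannot be removed.

*Theorem 3 (Complete Class of Learners):* Suppose that the reward laws belong to an $(\varepsilon,B,\delta)$-tame class. In every MDP of diameter $D$, Algorithm 1 satisfies, with probability at least $1-\delta-\delta_0$,
$$\mathcal R_T\le C\varepsilon T\log^2T+CDS\sqrt{AT\log(T/\delta_0)}.\tag{5}$$
When $S=1$, the probability is at least $1-\delta$.

Consequently, for every learner and every $\varepsilon\le1/8$, there is one $B$ such that this guarantee holds for every noise class and every $\delta$ for which that learner is $(\varepsilon,\delta)$-reliable.

The proof is given in Appendix D. The second term in (5) is the transition term of [3], [8], [14]. The competing learner needs to succeed on one known kernel, whereas (5) holds for every unknown kernel.

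*Corollary 2 (Unknown Moment Order and Bound):* Run Algorithm 1 with $B=T\varepsilon/N$. For $p\in(1,2]$ and $\nu>0$, put
$$\kappa=\frac TN\Big(\frac{\varepsilon^p}{\nu}\Big)^{1/(p-1)}.$$
Whenever $\kappa\ge1$, the guarantee (5) holds on $\mathcal P_{p,\nu}$ with
$$\log(1/\delta)=64\min\{\kappa,\ N\log(6\kappa^{p-1})\}.$$
Conversely, if $\varepsilon\le1/8$ and $\nu^{1/p}>20\varepsilon$, every learner that is $(\varepsilon,\delta)$-reliable on $\mathcal P_{p,\nu}$ has $\log(1/\delta)\le96\cdot32^{1/(p-1)}\kappa$.

The proof is given in Appendix E. Throughout the range $1\le\kappa\le SA$, the algorithm therefore attains the order of the best failure exponent available to a learner that knows $p$ and $\nu$, at the enlarged regret level (5). At $\kappa=1$, the first term of (5) is $C\nu^{1/p}(SA)^{1-1/p}T^{1/p}\log^2T$.

Finally, we show that this range cannot be covered by treating actions separately. Let $S=1$. An *index policy* plays the action with the largest index, with ties broken in a fixed order. The index of each action is an arbitrary deterministic function of that action's own rewards, and may depend on $T$, $A$ and $p$. Examples include $p$-Heavy-Q-learning [14] with one state and episodes of length one, and fixed-horizon UCB with any deterministic robust estimator.

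*Theorem 4 (Suboptimality of Index Policies):* Let $S=1$, $A\ge13$, $T\ge A^3$, $p\in(1,2]$ and $\varepsilon=(A/T)^{1-1/p}$. Say that a learner *achieves $\eta$* if it is both $(\eta,1/16)$-reliable on $\mathcal P_{p,1}$ and $(\eta,e^{-A})$-reliable on $\mathcal P_{p,A^{1-p}}$. Algorithm 1 achieves $C\varepsilon\log^2T$, but no index policy achieves
$$\eta=\frac1{40}\Big(\frac A{\log A}\Big)^{1-1/p}\varepsilon.\tag{6}$$

The proof is given in Appendix F. For finite variance, the gap is $\sqrt A$ up to logarithms.

## VI. CONCLUSION

Every estimator and learner makes the blind choice of scale that influence-function methods make openly. For estimation, clipped means form a complete class up to a universal constant. For RL, index policies are polynomially suboptimal, and a shared clipping level closes the gap.

Our comparisons concern the worst case within each noise class, so they do not cover shape assumptions such as symmetry. The RL result also fixes the target $\varepsilon$ and loses a factor $\log^2T$. Matching a learner at all targets simultaneously remains open.

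## APPENDIX A
### PROOF OF THEOREM 1

We define $B$ by testing the procedure on the noise classes
$$\mathcal Q_\tau=\{X:|X|\le\tau,\ \mathbb E|X|\le8\varepsilon\},$$
and derive each tameness condition by a change of measure. If an event has probability at least $\alpha$ under $\mathbb P$ and at most $\delta$ under $\mathbb P'$, data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\alpha L-\log2.\tag{7}$$
For $\alpha=15/16$, the right-hand side is at least $L/2$.

**Step 1: Two laws in one class.** Suppose the procedure is $(\varepsilon,\delta)$-reliable on $\mathcal P$, which is nontrivial in RL. Let $F_0,F_1\in\mathcal P$ have means $\mu\in[-3\varepsilon,0]$ and $\mu+6\varepsilon$. We claim that
$$\mathrm{KL}(F_0\|F_1)\ge\frac{gL}{2n}\ge\frac{12\varepsilon}b.\tag{8}$$
The second inequality follows from the definition of $b$. In estimation, the first follows from (7) for the event $\{\hat\mu\le\mu+\varepsilon\}$.

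In RL, let one self-loop $i_0$ pay the constant $\mu+3\varepsilon$, and give all other pairs the law $F_0$. By reliability, $i_0$ is played at least $2T/3$ times with probability at least $15/16$. There are at least $S(A-2)-1\ge N/4$ other self-loops, so one of them is played at most $T/g$ times in expectation. Change its law to $F_1$. The same event now implies $\mathcal R_T\ge2\varepsilon T$, and so has probability at most $\delta$. The chain rule for relative entropy and (7) give (8).

**Step 2: Choice of $B$.** Let $\tau>b$. Take $F_0$ to be the point mass at 0. Let $F_1$ equal $\tau$ with probability $6\varepsilon/\tau\le1/2$, and 0 otherwise. Both lie in the nontrivial class $\mathcal Q_\tau$, and
$$\mathrm{KL}(F_0\|F_1)=-\log(1-6\varepsilon/\tau)\le12\varepsilon/\tau<12\varepsilon/b.$$
By (8), no procedure is $(\varepsilon,\delta)$-reliable on $\mathcal Q_\tau$ for $\tau>b$.

Let $B$ be the first of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ for which the procedure is not $(\varepsilon,1/16)$-reliable on $\mathcal Q_B$. Since $b\le12n\varepsilon$, we have $B\le24n\varepsilon$. From now on, fix $\delta$, a class $\mathcal P$ as in the theorem, and $Y\in\mathcal P$.

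**Step 3: Condition (2).** Suppose $\mathbb E(|Y|-\tau)_+\ge8\varepsilon$. For $X\in\mathcal Q_\tau$, the quantity $\mathbb E(|X|-s)_+$ is at most $8\varepsilon$ for $s\le\tau$ and vanishes for $s>\tau$. Hence $X\preceq Y$, and so $\mathcal Q_\tau\subset\mathcal P$. Step 2 excludes this for $\tau=B$ and for every $\tau>b$. Continuity in $\tau$ gives (2).

**Step 4: Condition (3).** Put $X=\min\{|Y|,b\}$, and suppose $v=\mathbb EX^2>6\varepsilon b$. With $\theta=3\varepsilon/v$, we have $\theta X\le1/2$. Let $F_0$ and $F_1$ be the laws of $\zeta X$, where the random sign $\zeta$ has conditional mean $-\theta X$ and $\theta X$, respectively. Both belong to $\mathcal P$, and their means are $-3\varepsilon$ and $3\varepsilon$. However,
$$\mathrm{KL}(F_0\|F_1)\le\mathbb E\Big[\theta X\log\frac{1+\theta X}{1-\theta X}\Big]\le3\theta^2v=\frac{27\varepsilon^2}v<\frac{12\varepsilon}b,$$
which contradicts (8).

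**Step 5: Condition (4).** Write $U=U(Y)$ and $\Lambda(s)=\log\mathbb Ee^{sU}$. By (2), $\Lambda'(0)\le8\varepsilon$. If (4) fails, then $\Lambda'(s)=32\varepsilon$ for some $s\in(0,\lambda)$.

Let $F_0$ be the law of $U/4$, and let $F_1$ be its law after tilting by $e^{sU-\Lambda(s)}$. Then $F_0\in\mathcal P$ has mean in $[0,2\varepsilon]$, and $F_1\in\mathcal Q_{B/2}$ has mean $8\varepsilon$. Moreover,
$$\mathrm{KL}(F_1\|F_0)=s\Lambda'(s)-\Lambda(s)<32\varepsilon\lambda=\frac L{2n}.\tag{9}$$
The existence of $F_1$ forces $B>\varepsilon$. By minimality of $B$, the procedure is $(\varepsilon,1/16)$-reliable on $\mathcal Q_{B/2}$.

In estimation, the event $\{\hat\mu\ge7\varepsilon\}$ therefore has probability at least $15/16$ under $F_1$ and at most $\delta$ under $F_0$.

In RL, let action 3 pay $5\varepsilon$ in every state. Give all other pairs the law $F_1$ in one instance and $F_0$ in the other. Under $F_1$, action 3 is played at most $T/3$ times with probability at least $15/16$. Under $F_0$, this event implies $\mathcal R_T\ge2\varepsilon T$, and so has probability at most $\delta$.

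In both problems, (7) gives $n\,\mathrm{KL}(F_1\|F_0)\ge L/2$, which contradicts (9). ∎

## APPENDIX B
### PROOF OF THEOREM 2

Fix $Y$ in the class, with mean $\mu$. For $l\ge j$, we bound $q_l=\mathbb P(\mu\notin I_l)$ in two ways.

First, apply Lemma 1 of Appendix G with $\varepsilon=2^l$, $B=B_l$, $\tau=\min\{b,B\}$ and $a=2$. Since $|[y]_B-[y]_\tau|=U(y)$, we have
$$|\hat Y_l-\mu|\le(56+96+160)2^l$$
with probability at least $1-3\delta^2$. Thus $q_l\le3\delta^2$.

Second, use tameness at level $j$. Put $\varepsilon=2^j$ and $\tau=\min\{b,B_j\}$, and split $X=[Y]_{B_l}$ into $[X]_\tau$ and a remainder. By (3), the first part has second moment at most $6\varepsilon b\le72n\varepsilon^2$. By (2), the remainder has absolute mean at most $8\varepsilon$. Hence
$$\mathbb E|\hat Y_l-\mathbb E\hat Y_l|\le(\sqrt{72}+16)\varepsilon\le25\cdot2^j.$$
Condition (2) at level $l$ gives $|\mathbb E\hat Y_l-\mu|\le8\cdot2^l$. Markov's inequality now yields $q_l\le\frac{25}{892}2^{j-l}$.

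Taking the geometric mean of the two bounds,
$$\sum_{l\ge j}q_l\le\frac{\sqrt{75/892}}{1-2^{-1/2}}\,\delta<\delta.$$
If $\mu\in I_l$ for all $l\ge j$, then $j\in J$, and both $\mu$ and the output lie in $I_j$. This proves the first assertion.

For the second, let $B_l$ be the level that Theorem 1 assigns to $\hat\mu$ at accuracy $2^l$. An $(\varepsilon,\delta)$-reliable estimator is $(2^l,\delta)$-reliable whenever $2^l\ge\varepsilon$. Apply the first assertion with $2^j\in[\varepsilon,2\varepsilon)$. ∎

*Remark (Central Moments):* Suppose $\hat\mu$ is $(\varepsilon,\delta)$-reliable on $\mathcal P^c=\{Y:Y-\mathbb EY\in\mathcal P\}$. Convexity gives $(Y-\mathbb EY)/2\preceq Y$, so $\mathcal P^c$ contains the noise class $\frac12\mathcal P$. Let $M$ be a median of $n$ additional observations. By the Markov and Hoeffding inequalities, $|M-\mathbb EY|\le4\mathbb E|Y-\mathbb EY|$ except with probability $e^{-n/8}$. For such $M$, convexity gives $(Y-M)/5\preceq Y-\mathbb EY$. Applying $\hat Y$ to $(Y_i-M)/10$ and undoing the transformation is therefore $(36000\varepsilon,\delta+e^{-n/8})$-reliable on $\mathcal P^c$.

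## APPENDIX C
### PROOF OF COROLLARY 1

For part 1, suppose both properties hold. Put $\varepsilon=c_1\omega_n$, and let $B\le24n\varepsilon\le n$ be the level from Theorem 1.

Apply (2) on $\mathcal P_{q,1}$. The constant law 1 shows that $B\ge1/2$ for large $n$. The law that equals $2B$ with probability $(2B)^{-q}$, and 0 otherwise, then gives
$$B\ge(32\varepsilon)^{-1/(q-1)}=(32c_1)^{-1/(q-1)}n^{1/p}\log n.\tag{10}$$

On $\mathcal P_{p,1}$, the estimator is $(\varepsilon,e^{-L})$-reliable with $L=\varepsilon n^{1-1/p}/\gamma$, which tends to infinity. For this $L$ and large $n$, we have $b=24\gamma n^{1/p}$ and $\lambda=n^{-1/p}/(64\gamma)$. Apply (4) to the law that equals $B$ with probability $B^{-p}\ge n^{-2}$, and 0 otherwise. This gives
$$B\le b+32\varepsilon+128\gamma n^{1/p}\log n,$$
which contradicts (10) when $c_1$ is small and $n$ is large.

For part 2, write $\varepsilon=2^j$ and $u=\varepsilon n^{1-1/p}$, and choose $B_j=n^{1/p}\log(e+u)$. We verify the conditions of Lemma 2.

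If $u\ge L$, then $\min\{b,B_j\}\ge n^{1/p}$ and $e^{\lambda B_j}\le e+u\le6u$. Hence $\mathcal P_{p,1}$ is $(\varepsilon,B_j,\delta)$-tame.

If $\delta=1/16$ and $\varepsilon\ge\frac{2p}{p-q}\omega_n$, then $u\ge n^{(p-q)/(2p)}\ge2$ for large $n$. It follows that $\varepsilon B_j^{q-1}\ge1$, that $B_j\le n\varepsilon\le b$, and that $\lambda B_j\le1$. Hence $\mathcal P_{q,1}$ is $(\varepsilon,B_j,1/16)$-tame.

Theorem 2 gives both claims. ∎

## APPENDIX D
### PROOF OF THEOREM 3

We show that $\beta$ stays below $2b$, although the algorithm does not know $b$. We then bound the reward and transition errors.

### A. CONTROL OF THE SHARED LEVEL

Let $\tau=\min\{2b,B\}$, and let $W_{i,j}$ be the $j$-th reward of pair $i$, clipped at $\tau$. Apply Lemma 1 with $a=\log(eT)$, so that $48an\varepsilon/g=x$. Since $2N\delta^a+\delta^2\le\delta$, the following hold together with probability at least $1-\delta$:
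$$\sum_{t\le T}U(r_t)<160T\varepsilon,\tag{11}$$
$$\Big|\sum_{j\le m}W_{i,j}-m^+\mu_i\Big|\le56\varepsilon m^++x\quad\text{for all }i\text{ and }m\ge0.\tag{12}$$
Here $m^+=\max\{1,m\}$. The case $m=0$ follows from $|\mu_i|\le b+8\varepsilon$ and $b\le x$. We work on this event.

We have $e_t=(\min\{-r_t,B\}-\beta)_+$, so $e_t\le U(r_t)$ whenever $\beta\ge b$. By (11), a level $\beta\ge b$ is never doubled. Thus $\beta\le\tau$ at all times, and
$$[r_t]_\tau\le z_t\le[r_t]_\tau+U(r_t)+e_t.\tag{13}$$

The level takes at most $\lceil\log_2(24T)\rceil$ values below $B$. At each of them, the sum of the $e_t$ is at most $160T\varepsilon+B$. At $\beta=B$, we have $e_t=0$. Therefore $G_i=\sum_{t:i_t=i}(U(r_t)+e_t)$ satisfies $\sum_iG_i\le CT\varepsilon\log T$.

### B. REWARD ERROR

By (12), (13) and $\mu_i\in[-1,1]$,
$$-56\varepsilon\le\tilde r_k(i)-\mu_i\le56\varepsilon+\frac{2x+G_i}{m_{k,i}}.\tag{14}$$
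Let $v_k(i)\le m_{k,i}$ be the number of visits to $i$ in episode $k$. Since $y\le\log_2(1+y)$ on $[0,1]$, telescoping gives $\sum_kv_k(i)/m_{k,i}\le1+\log_2T$. Writing $k=k(t)$ for the current episode,
$$\sum_t(\tilde r_k(i_t)-\mu_{i_t})\le56\varepsilon T+\Big(2Nx+\sum_iG_i\Big)(1+\log_2T)\le C\varepsilon T\log^2T.\tag{15}$$

### C. TRANSITION ERROR AND FINAL BOUND

We use the following facts from [3, Section 4, Theorem 7, Lemma 17 and Proposition 18]. None depends on the reward noise.

- With probability at least $1-\delta_0/2$, the true kernel $P$ is allowed in every episode.
- In that case, extended value iteration terminates. For rewards in $[-1,1]$, its value vector $h_k$ has span at most $2D$, and its last increment has span below $\varepsilon$.
- There are at most $N\log_2(8T/N)$ episodes, and $\sum_{k,i}v_k(i)/\sqrt{m_{k,i}}\le(\sqrt2+1)\sqrt{NT}$.

Let $\rho_k$ be the largest entry of the last increment, and let $\tilde P_k$ be the maximizing kernel. Every pair $i=(s,a)$ satisfies
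$$\tilde r_k(i)+P(\cdot|i)h_k-h_k(s)\le\rho_k.$$
Average this under an optimal stationary state-action distribution. By (14), we obtain $\rho^*\le\rho_k+56\varepsilon$.

For the pair actually played,
$$\begin{aligned}\rho_k-\tilde r_k(i_t)\le\varepsilon&+(\tilde P_k-P)(\cdot|i_t)h_k\\&+\big(P(\cdot|i_t)h_k-h_k(s_{t+1})\big)+\big(h_k(s_{t+1})-h_k(s_t)\big).\end{aligned}$$
We sum the three differences over $t$.

- The first contributes at most $CDS\sqrt{AT\log(T/\delta_0)}$, by the confidence radii and the visit bound.
- The second, set to zero in episodes where $P$ is not allowed, is a martingale difference bounded by $2D$. By Azuma's inequality, it contributes at most $2D\sqrt{2T\log(2/\delta_0)}$ with probability at least $1-\delta_0/2$.
- The third telescopes within episodes and contributes at most $2DN\log_2(8T/N)\le CD\sqrt{NT}$.

Adding (15) proves (5). When $S=1$, the true kernel is always allowed and all three differences vanish.

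For the last assertion, take $B$ from Theorem 1. A nontrivial class on which the competing learner is reliable is tame. On any other class, $\mathcal R_T\le16\varepsilon T$. ∎

## APPENDIX E
### PROOF OF COROLLARY 2

With $B=T\varepsilon/N$, we have $\varepsilon B^{p-1}=\nu\kappa^{p-1}$. For the stated $L$,
$$b\ge96B/L\ge B/\kappa,\qquad\lambda B=L/(64N)\le\log(6\kappa^{p-1}).$$
Both conditions of Lemma 2 follow, so Theorem 3 applies.

For the converse, Theorem 1 gives (2). Applying it to the constant $\nu^{1/p}>20\varepsilon$ yields $b>12\varepsilon$ and $2b\ge\nu^{1/p}$. In particular, $b=96T\varepsilon/(NL)$. Now apply (2) to the law that equals $2b$ with probability $\nu(2b)^{-p}$, and 0 otherwise. This gives $b^{p-1}\ge\nu/(32\varepsilon)$, which is the claimed bound on $L$. ∎

## APPENDIX F
### PROOF OF THEOREM 4

The two classes have $\kappa=1$ and $\kappa=A$. The upper bound therefore follows from Corollary 2.

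Suppose an index policy achieves the value $\eta$ in (6). We include the tie-breaking order in the indices, so that distinct actions never tie. Put
$$u=(8\eta)^{p/(p-1)}\le\frac{A^2}{25T\log A},\qquad m=\Big\lfloor\frac{4T}{A-1}\Big\rfloor\le\frac T3.$$
Let $F_1$ equal $-u^{-1/p}$ with probability $u$, and 0 otherwise. Define $F_0$ in the same way, with probability $u/A$ and the same nonzero value. Then $F_1\in\mathcal P_{p,1}$ has mean $-8\eta$, and $F_0\in\mathcal P_{p,A^{1-p}}$ has mean at least $-2\eta$. Since $T\ge A^3$, the constant $-5\eta$ belongs to both classes, and all these means lie in $[-1,1]$.

**First instance.** Action 1 pays $-5\eta$, and all others have law $F_1$. Let $T_a$ be the number of plays of action $a$. Reliability gives $\mathbb P(T_1\ge2T/3)\ge15/16$. Some $a\ne1$ has $\mathbb ET_a\le T/(A-1)$, and hence $\mathbb P(T_a\le m)\ge3/4$.

The indices of action 1 are deterministic. Let $\iota$ be the smallest of them over the counts $0,\dots,\lceil2T/3\rceil-1$. Let $\mathcal E$ be the event that the index of $a$ is below $\iota$ after $j$ rewards, for some $0\le j\le m$. This event depends only on the first $m$ rewards in the reward sequence of $a$.

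If $T_1\ge2T/3$, action 1 is at some time played with index $\iota$, and the index of $a$ is then lower. If also $T_a\le m$, the event $\mathcal E$ occurs. Therefore $F_1^{\otimes m}(\mathcal E)\ge11/16$.

**Second instance.** Action $a$ has law $F_0$, and all others pay $-5\eta$. Suppose $\mathcal E$ occurs at count $j$. Action $a$ can then be played for the $(j+1)$-th time only after action 1 has been played at least $2T/3$ times. Whether or not this happens, $T_a\le T/3$, and so $\mathcal R_T\ge2\eta T$. Therefore $F_0^{\otimes m}(\mathcal E)\le e^{-A}$.

By (7),
$$\frac A2\le\frac{11}{16}A-\log2\le m\,\mathrm{KL}(F_1\|F_0)\le mu\log A\le\frac{4A^2}{25(A-1)}<\frac A2,$$
a contradiction. ∎

## APPENDIX G
### TECHNICAL LEMMAS

*Lemma 1:* Let $\mathcal P$ be $(\varepsilon,B,\delta)$-tame, let $\min\{b,B\}\le\tau\le2b$, and let $a>0$. For independent copies of $Y\in\mathcal P$,
$$\mathbb P\Big(\exists m:\Big|\sum_{i\le m}([Y_i]_\tau-\mathbb EY)\Big|>56\varepsilon m+\frac{48an\varepsilon}g\Big)\le2\delta^a.$$
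For any sequence $Y_1,\dots,Y_n$ whose conditional laws given the past lie in $\mathcal P$,
$$\mathbb P\Big(\sum_{i\le n}U(Y_i)\ge160n\varepsilon\Big)\le\delta^2.$$

*Proof:* Put $W=[Y]_\tau$. By (2) and (3), we have $|\mathbb EW-\mathbb EY|\le8\varepsilon$ and $\mathbb EW^2\le24\varepsilon b$. If $b=12\varepsilon$, then $|W-\mathbb EW|\le48\varepsilon$, and the first event is empty.

Otherwise, $b=24n\varepsilon/(gL)$. For $s=\pm1/(2b)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb Ee^{s(W-\mathbb EW)}\le e^{12\varepsilon|s|}.$$
By the maximal inequality for nonnegative supermartingales, each one-sided deviation of the centered sum beyond $12\varepsilon m+2abL$, for some $m$, has probability at most $\delta^a$. Since $2abL=48an\varepsilon/g$, the first claim follows.

By (4) and Markov's inequality, the second probability is at most $e^{-128\lambda n\varepsilon}=\delta^2$. ∎

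*Lemma 2:* For $p\in(1,2]$, the class $\mathcal P_{p,\nu}$ is $(\varepsilon,B,\delta)$-tame if
$$\nu\le6\varepsilon b^{p-1}\quad\text{and}\quad\nu e^{\lambda B}\le6\varepsilon B^{p-1}.$$

*Proof:* Conditions (2) and (3) follow from $(|y|-\tau)_+\le|y|^p\tau^{1-p}$ and $\min\{|y|,b\}^2\le|y|^pb^{2-p}$.

The function $(e^y-1-y)/y^2$ is increasing, so $e^y\le1+y+y^2e^{\lambda B}/(\lambda B)$ on $[0,\lambda B]$. Since $\mathbb EU\le8\varepsilon$ and $\mathbb EU^2\le\nu B^{2-p}$,
$$\mathbb Ee^{\lambda U}\le1+8\lambda\varepsilon+\lambda\nu B^{1-p}e^{\lambda B}\le1+14\lambda\varepsilon.$$
This proves (4). ∎
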